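# A Short Proof of the Redundancy Bound for the Context Dependence Multilevel Pattern Matching Code

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the context dependence multilevel pattern matching (CDMPM) code has worst case redundancy below $C/\log n$ against the $k$-refinement context empirical entropy. The multinomial theorem compares the encoder with the source directly, so no empirical entropy of the grammar is needed. The bound holds for all $n\ge2$, with a smaller constant than the original one, whenever the branching number $r$, the depth $I$ and the alphabet $A$ satisfy $r^{I+1}\ge\frac14\log_{|A|}n$. The original statement leaves the depth unspecified, and some growth condition on it is necessary.

**Key words** lossless data compression, MPM grammar transform, redundancy, multinomial theorem

A multilevel pattern matching code cuts its input into blocks, replaces repeated blocks by labels, and cuts the new blocks further. The labels are then passed to an adaptive arithmetic encoder.

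In paper [1], Kieffer, Yang, Nelson and Cosman introduced this code and obtained redundancy $O(1/\log n)$. In paper [2], Yang, Kaltchenko and Kieffer added side information. In paper [3], Kim and Kim added contexts and gave the bound $R_{n,k}<C/\log n$, with
$$C=20r\log|A|\cdot\big(r\log k+r\log|A|+|A|^2+2r+1\big). \tag{1}$$

The argument of [3] first bounds the code length by an empirical entropy of the grammar. It then bounds that entropy by normalizing source weights at each level and minimizing over distributions. Finally it uses an estimate of the grammar size for large $n$. The first and last steps are stated there without proof. In paper [4], a related code is analysed along the same route, with the size estimate drawn from [5].

In this paper, one application of the multinomial theorem replaces both entropy estimates. It treats new blocks, repeated blocks and single letters together, and needs no normalization. The grammar size is bounded by cutting at a single level.

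Several ideas are borrowed. The partition into unsplit blocks and the submultiplicative source weights come from the analyses above, and are explicit in [3, 4]. Bounding one multinomial term by the whole sum is familiar from the method of types [6, Ch. 11]. Counting long and short words separately goes back at least to [7]. The only outside result used is the length of an arithmetic codeword.

## 1. The grammar transform

Let $A$ be an alphabet of $a\ge2$ letters, let $r\ge2$, $I\ge1$ and $n\ge2$ be integers, and let $x=x_1\cdots x_n\in A^n$. Logarithms are to base 2 unless marked otherwise.

We describe the CDMPM$(r,I)$ transform of [3] as a forest. Its nodes are called *blocks*. A block of level $i$ is an interval of $r^i$ positions, and its *word* is the part of $x$ in that interval.

To form the roots, cut from the left of $x$ as many blocks of level $I$ as fit, then from the remainder as many blocks of level $I-1$ as fit, and so on down to level 0. Then carry out the following steps for $i=I,\dots,0$.

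**Step 1** List the blocks of level $i$ from left to right, and give each a context in $A^{r^i}$. The blocks with the same level and the same context form a *class*.

**Step 2** If $i\ge1$, number the distinct words of each class $1,2,\dots$ in order of appearance. Label the first occurrence of a word in the class by $s$, and its later occurrences by its number. If $i=0$, label each block by its letter.

**Step 3** Split each block labelled $s$ into $r$ children of level $i-1$.

The natural context in Step 1 is the word of the preceding block in the list, with a fixed word for the first block. The wording of [3] admits other readings, so we prove our length bounds for every assignment of contexts in $A^{r^i}$.

Let $N$ be the total number of blocks. Blocks of the same level are disjoint. The roots partition $x$ and splitting preserves this, so the words $u_1,\dots,u_p$ of the *leaves*, that is, of the blocks not labelled $s$, satisfy
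$$x=u_1u_2\cdots u_p. \tag{2}$$

## 2. The encoder

The labels are encoded in depth-first order, and each class has its own counters. At level 0, the counters of all $a$ letters start at 1. At a higher level, the counters of $s$ and $1$ start at 1, the others start at 0, and the first label of the class, which is always $s$, is skipped. Every other label $\beta$ is treated as follows.

**Step 1** Encode $\beta$ with probability equal to its counter divided by the sum of the counters of its class.

**Step 2** Add 1 to the counter of $\beta$. If $\beta=s$, also set to 1 the counter for the number of the new word.

Let $Q$ be the product of all the probabilities used. The length $B(x)$ of the arithmetic codeword satisfies [6, Ch. 13]
$$B(x)\le-\log Q+2. \tag{3}$$

## 3. Compression rate related to the number of blocks

**Definition 1** A *weight of mass $W$* is a nonnegative function $w$ on words such that $\sum_{u\in A^q}w(u)\le W$ for every $q\ge1$.

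**Lemma 1** For every weight $w$ of mass $W$,
$$w(u_1)\cdots w(u_p)\le\big(a(1+W)\big)^N\,Q.$$

**Proof** Fix a class. Suppose that $m$ labels are encoded in it, of which $m_\beta$ equal $\beta$, and let $Q'$ be the product of their probabilities. Below, $\beta$ ranges over the labels with $m_\beta\ge1$.

When a label is encoded for the $j$-th time, its counter equals $j$. At the $t$-th encoding in the class, the sum of the counters is $a+t-1$ at level 0 and at most $2t$ at higher levels. In both cases it is at most $at$. Hence
$$Q'\ge\frac{\prod_\beta m_\beta!}{a^m\,m!}. \tag{4}$$

Put $v_s=1$, and for $\beta\ne s$ let $v_\beta$ be the weight of the word that $\beta$ names in this class. These words are distinct and have equal length, so $\sum_\beta v_\beta\le1+W$. By the multinomial theorem,
$$\frac{m!}{\prod_\beta m_\beta!}\prod_\beta v_\beta^{m_\beta}\le\Big(\sum_\beta v_\beta\Big)^m\le(1+W)^m .$$
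Together with (4), this gives $\prod_\beta v_\beta^{m_\beta}\le(a(1+W))^m\,Q'$.

The label of every leaf is encoded and $v_s=1$, so the left side is the product of the weights of the leaves in the class. Multiply over all classes, noting that the numbers $m$ add up to at most $N$. □

**Lemma 2** $\displaystyle N\le3n\max\Big\{\frac1{r^I},\ \frac{4r\log a}{\log n}\Big\}$.

**Proof** Let $h$ be the largest integer in $\{1,\dots,I\}$ with $a^{4r^h}\le n$, or $h=0$ if there is none. Put $\ell=r^h$. Either $h=I$ or $a^{4r\ell}>n$, so $1/\ell$ is at most the stated maximum. It suffices to show $N\le3n/\ell$.

The levels $i\ge h$ contain at most $\sum_{i\ge h}n/r^i\le2n/\ell$ blocks. This settles the case $h=0$.

Let $h\ge1$. A block of level below $h$ lies either in the last $n\bmod\ell$ positions or in a level-$h$ block labelled $s$. There are at most $a^{2\ell}$ level-$h$ blocks labelled $s$, because their pairs (context, word) are distinct. Each of these intervals has length at most $\ell$, so it contains at most $\sum_{i\ge0}\ell/r^i\le2\ell$ blocks. Since $2\ell\le a^\ell$, the number of blocks below level $h$ is at most
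$$2\ell\,(a^{2\ell}+1)\le\frac{(2\ell)^2a^{2\ell}}{\ell}\le\frac{a^{4\ell}}{\ell}\le\frac n\ell .\qquad\square$$

## 4. Redundancy of the code

The competing encoders see a context $c_t\in A$ for each letter $x_t$. Here $c_1$ is fixed and $c_{t+1}=f(c_t,x_t)$ for a fixed map $f:A\times A\to A$. The basic case is the preceding letter, $c_{t+1}=x_t$. Remark 3 treats contexts given as side information.

Let $Z$ be a set of $k$ refinement contexts, and let $P(b,z'\mid c,z)$ range over the transition probabilities from $A\times Z$ to $A\times Z$.

**Definition 2** The $k$-refinement context empirical entropy and the worst case redundancy are
$$H_k(x)=-\frac1n\log\max_{P,\,z_0}\sum_{z_1,\dots,z_n\in Z}\ \prod_{t=1}^nP(x_t,z_t\mid c_t,z_{t-1}),\qquad R_{n,k}=\max_{x\in A^n}\Big[\frac{B(x)}n-H_k(x)\Big].$$

**Theorem** For all $n\ge2$, $k\ge1$, $r\ge2$ and $I\ge1$,
$$R_{n,k}\le3\log(6ka^2)\cdot\max\Big\{\frac1{r^I},\ \frac{4r\log a}{\log n}\Big\}. \tag{5}$$
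If $r^{I+1}\ge\frac14\log_an$, and in particular for every $I\ge\lfloor\log_r\log_an\rfloor$, then with $C$ as in (1),
$$R_{n,k}\le\frac{12r\log a\cdot\log(6ka^2)}{\log n}<\frac C{\log n}. \tag{6}$$

**Proof** Fix $x$, and choose $P$ and $z_0$ attaining the maximum in $H_k(x)$. Consider the source with state set $A\times Z$ which, from state $(c,z)$, emits $b$ and moves to $(f(c,b),z')$ with probability $P(b,z'\mid c,z)$. Let $p_\sigma(u)$ be the probability that its output begins with $u$ when it starts in state $\sigma$. Then
$$w(u)=\sum_{\sigma\in A\times Z}p_\sigma(u)$$
is a weight of mass $ka$.

Whatever state is reached after emitting $u$, the probability of emitting $u'$ next is at most $w(u')$. Thus $p_\sigma(uu')\le p_\sigma(u)w(u')$, and summing over $\sigma$ gives $w(uu')\le w(u)w(u')$. By (2) and Lemma 1,
$$2^{-nH_k(x)}=p_{(c_1,z_0)}(x)\le w(x)\le w(u_1)\cdots w(u_p)\le\big(a(1+ka)\big)^NQ .$$
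Take logarithms and use (3). Since $N\ge1$ and $1+ka\le\frac32ka$,
$$B(x)-nH_k(x)\le N\log\big(a(1+ka)\big)+2N\le N\log(6ka^2).$$

Lemma 2 now gives (5). If $r^{I+1}\ge\frac14\log_an$, the maximum in (5) equals its second term. Then (6) follows because $\log(6ka^2)<r\log k+r\log a+2r$. □

The remarks below concern the conventions of [3] and are not used in the proof.

**Remark 1** The depth cannot stay fixed as $n$ grows. Fix $I$, put $\ell=r^I$, and use the preceding block as context. Take $x=(0^{2\ell}1^\ell)^q$ and $k=3\ell$. Then $H_k(x)=0$, since the refinement context can track the position in the period. The level-$I$ class with context $0^\ell$ has at least $2q$ labels. They eventually alternate between two values, so their probabilities tend to $1/2$. Hence $\limsup_nR_{n,k}\ge2/(3\ell)$.

**Remark 2** In place of a condition on $I$, paper [3] asserts that the number $M$ of encoded labels is at most $20r^2\log a\cdot n/\log n$. Our argument also gives the constant (1) at any smaller depth where this assertion holds. The denominator in (4) may be replaced by $2^mm!$ above level 0, and by $m!\binom{m+a-1}{m}\le2^{m+a-1}m!$ in each of the at most $a$ classes of level 0. The same proof then yields
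$$B(x)-nH_k(x)\le M\log(3ka)+a^2,$$
which is less than $Cn/\log n$ for such $M$.

**Remark 3** The theorem also holds when $c_1\cdots c_n$ is an arbitrary sequence over $A$ and the context of a block is the segment $\gamma$ of this sequence aligned with it, as for side information. Let $w_\gamma(u)$ be the probability of $u$ given $\gamma$, summed over the $k$ initial refinement contexts. These weights sum to $k$ over the words of length $|\gamma|$, and as above their product over the leaves is at least $2^{-nH_k(x)}$. Lemma 1 was proved one class at a time, so the weight may depend on $\gamma$, and the rest of the proof is unchanged.
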